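# On Approximate Solutions of the Equation XX\* = X\*X

Claude

*Autonomous unpublished manuscript*

Let $X$ be a complex $n\times n$ matrix, and let $s_1\ge\dots\ge s_n$ be the singular values of $XX^*-X^*X$. We show that the squared Hilbert–Schmidt distance from $X$ to the normal matrices is at most an absolute constant times $\sum_j s_j\log(en/j)$. With matching examples, this determines the best constant in an error bound of Hoffman's type, up to absolute factors, for every $n\ge2$ and every unitarily invariant norm of the residual. The examples also give a compact operator with trace-class self-commutator that is not a direct summand of any Hilbert–Schmidt perturbation of a normal operator. This disproves a conjecture made by Voiculescu in 1981.

## 1. Introduction

Hoffman¹ proved that the distance from a point to the solutions of a consistent system of linear inequalities is at most a constant $c$ times the residual. He allowed general measuring functions, expecting some to give better constants than others, and was dissatisfied with the estimates of $c$ that he could obtain. We settle this question of constants for a basic noncommutative system,

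$$K(X):=XX^*-X^*X=0. \tag{1}$$

The connection with linear inequalities is direct. In the variables $y_{ij}=|x_{ij}|^2$, the diagonal entries of (1) are the conditions for a circulation:

$$\sum_j y_{ij}-\sum_j y_{ji}=0,\qquad y_{ij}\ge0. \tag{2}$$

Hoffman's theorem applies to (2), with a constant independent of $n$. Indeed, adding flow directly between unbalanced nodes repairs (2) and changes $X$ by at most $\frac12\sum_i|K_{ii}|$ in squared Hilbert–Schmidt norm. Equation (1) says that (2) holds in every orthonormal basis at once. We show that this requirement costs a factor of exactly the order $\log n$, and we find its cost for every other unitarily invariant norm.

The classical estimate is Henrici's.² It bounds the squared distance by $((n^3-n)/12)^{1/2}$ times the Hilbert–Schmidt norm of $K(X)$; we show that the true order of this coefficient is $n^{1/2}$. For the operator norm, Kachkovskiy and Safarov³ proved the optimal form of Lin's theorem, which implies our upper bound for that one norm. For the normalized Hilbert–Schmidt norm, Glebsky and Filonov and Kachkovskiy⁴ obtained dimension-free bounds for contractions, with exponents smaller than the optimal $1/2$ obtained here. The map $K$ is the moment map for conjugation, and related error bounds for moment maps arise in the Paulsen problem.⁵

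The upper bound follows Hoffman's plan: take a nearest solution, write the error as a combination of gradients of the constraints, and estimate the multipliers. The new step is that the multiplier has bounded operator norm at each dyadic scale of the spectrum. The lower bound comes from a feasible point of a dual system of linear matrix inequalities.

We treat only the Hilbert–Schmidt distance and only the right-hand side $0$ in (1). The absolute constants have not been optimized.

## 2. The Main Theorem

**Definitions.** The operator norm is written $\|\cdot\|$ and the Schatten norms $\|\cdot\|_p$. We put $\langle Y,Z\rangle=\operatorname{tr}Y^*Z$, $[Y,Z]=YZ-ZY$, and

$$d(X)=\min\{\|X-N\|_2: N\text{ normal}\},\qquad \lambda_j=\log(en/j)\quad(1\le j\le n).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every complex $n\times n$ matrix $X$,*

$$d(X)^2\le C\sum_{j=1}^n\lambda_js_j, \tag{3}$$

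*where $s_1\ge\dots\ge s_n$ are the singular values of $K(X)$.*

If $X=A_1+iA_2$ with $A_1,A_2$ Hermitian, then $K(X)=-2i[A_1,A_2]$. So (3) equally bounds the distance from a Hermitian pair to the commuting Hermitian pairs.

Fix $h>0$ and let $\Gamma=h(\mathbb Z+i\mathbb Z)$. The normal matrices with spectrum in $\Gamma$ form a nonempty closed set. Let $N$ be a member of it that minimizes $\|X-N\|_2$, and put $E=X-N$.

Let $P_z$ be the spectral projections of $N$, and for $\Omega\subset\mathbb C$ put $P_\Omega=\sum_{z\in\Omega}P_z$. For any matrix $Y$ write $Y_{zw}=P_zYP_w$. Finally, set

$$E_0=\sum_zE_{zz},\qquad E_1=E-E_0=\sum_{z\ne w}X_{zw},\qquad H=\sum_{z\ne w}\frac{X_{zw}}{w-z}.$$

**Lemma 1.** *If $\Omega$ lies in a closed disc of radius $\rho\ge h$, then $\|P_\Omega EP_\Omega\|\le69\rho$. In particular, $\|E_0\|\le69h$.*

*Proof.* Let $z_0$ be the center of the disc, and assume $P=P_\Omega\ne0$. Put

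$$Z=P(X-z_0)P,\qquad \Lambda=\|Z\|,\qquad N_P=P(N-z_0)P.$$

Then $\|N_P\|\le\rho$. The numerical radius is at least half the norm, so there is a unit vector $\psi$ in the range of $P$ for which $\xi=\psi^*X\psi$ satisfies $|\xi-z_0|\ge\Lambda/2$. We compare $N$ with a matrix that has $\psi$ as an eigenvector.

Choose a unit eigenvector $u$ of $N$ in the range of $P$, with eigenvalue $z_1$. Let $W$ be a unitary that carries $u$ to $\psi$ and is the identity on $\{u,\psi\}^\perp$. Then $\|W-I\|_1\le4$. Put $N_1=WNW^*$. The difference

$$D=N_1-N=(W-I)N_PW^*+N_P(W^*-I)$$

satisfies $D=PDP$, $\operatorname{tr}D=0$ and $\|D\|_1\le8\rho$. Since $\|N_1\|_2=\|N\|_2$,

$$\|X-N_1\|_2^2-\|X-N\|_2^2=-2\operatorname{Re}\langle X,D\rangle=-2\operatorname{Re}\langle Z,D\rangle\le16\rho\Lambda.$$

Now $N_1\psi=z_1\psi$. Choose $\zeta\in\Gamma$ with $|\xi-\zeta|^2\le h^2/2$, and let $N_2=N_1+(\zeta-z_1)\psi\psi^*$. This matrix is normal, has spectrum in $\Gamma$, and satisfies

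$$\|X-N_2\|_2^2=\|X-N_1\|_2^2-|\xi-z_1|^2+|\xi-\zeta|^2.$$

The minimality of $N$ therefore gives $|\xi-z_1|^2\le16\rho\Lambda+\rho^2/2$.

If $\Lambda\ge2\rho$, the left side is at least $(\Lambda/2-\rho)^2$, whence $\Lambda^2/4\le17\rho\Lambda$. So in all cases $\Lambda\le68\rho$, and $\|PEP\|\le\Lambda+\rho\le69\rho$. ∎

The next lemma identifies $H$ as the Lagrange multiplier. Its first assertion is familiar for the unrestricted nearest normal matrix.⁶

**Lemma 2.** *The matrix $H$ is Hermitian and $E_1=[H,N]$. Moreover,*

$$\|E_1\|_2^2\le\operatorname{tr}HK(X)+2\|E_0\|\,\|H\|_2\,\|E_1\|_2. \tag{4}$$

*Proof.* The identity $[H,N]=E_1$ follows from the definition of $H$.

For every Hermitian $L$, the function $\theta\mapsto\operatorname{Re}\langle X,e^{i\theta L}Ne^{-i\theta L}\rangle$ has a maximum at $0$. The map $Y\mapsto[L,Y]$ is self-adjoint for $\langle\cdot,\cdot\rangle$, so the first and second derivatives give

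$$\operatorname{Im}\operatorname{tr}L[N,X^*]=0,\qquad \operatorname{Re}\langle[L,X],[L,N]\rangle\ge0. \tag{5}$$

By the first condition $[N,X^*]$ is Hermitian. In blocks this reads $(z-w)(X^*)_{zw}=(\bar w-\bar z)X_{zw}$. Hence, for $z\ne w$,

$$(H^*)_{zw}=\frac{(X^*)_{zw}}{\bar z-\bar w}=\frac{X_{zw}}{w-z}=H_{zw}.$$

Next,

$$\operatorname{tr}HK(X)=\langle X,[H,X]\rangle=\langle N,[H,X]\rangle+\langle E_1,[H,X]\rangle+\langle E_0,[H,X]\rangle.$$

The first term equals $\langle E_1,X\rangle=\|E_1\|_2^2$. The second has nonnegative real part, by (5) with $L=H$. The third equals $\langle[H,E_0],X\rangle$. As $[H,E_0]$ has zero diagonal blocks, this is $\langle[H,E_0],E_1\rangle$, whose modulus is at most $2\|E_0\|\|H\|_2\|E_1\|_2$. ∎

**Lemma 3.** *Put $\ell_m=2^mh$. There is a finite decomposition $H=\sum_{m\ge1}H_m$ such that*

$$\|H_m\|\le C_1,\qquad \sum_m\ell_m^2\|H_m\|_2^2\le16\|E_1\|_2^2, \tag{6}$$

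*where $C_1$ is an absolute constant.*

*Proof.* Fix a smooth, radial, radially nonincreasing function $\vartheta$ on $\mathbb C$, equal to $1$ for $|\zeta|\le1/2$ and to $0$ for $|\zeta|\ge1$. Let $\varphi(\zeta)=\vartheta(\zeta)-\vartheta(2\zeta)$. Then $0\le\varphi\le1$, the support of $\varphi$ lies in $1/4\le|\zeta|\le1$, and $\sum_{m\ge1}\varphi(\zeta/\ell_m)=1$ for $|\zeta|\ge h$. Define

$$H_m=\sum_{z\ne w}\varphi\Big(\frac{w-z}{\ell_m}\Big)H_{zw}.$$

Distinct points of $\Gamma$ are at least $h$ apart, so $H=\sum_m H_m$. Only blocks with $\ell_m\le4|w-z|$ occur in $H_m$, and $\sum_m\varphi(\zeta/\ell_m)^2\le1$. This proves the second inequality of (6).

For the first, write $\ell=\ell_m$ and tile the plane by half-open squares of side $\ell$. Let $G=\sum P_QEP_{Q'}$, the sum running over pairs of squares whose closures meet. Each such pair lies in a disc of radius $2\ell$, so each term has norm at most $138\ell$ by lemma 1.

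Group the terms according to the nine possible displacements from $Q$ to $Q'$. Within a group, the terms have mutually orthogonal ranges and mutually orthogonal initial spaces. Hence $\|G\|\le9\cdot138\,\ell$. Also $G_{zw}=X_{zw}$ whenever $0<|z-w|<\ell$.

The function $\chi(\zeta)=\varphi(\zeta)/\zeta$ is smooth and compactly supported. Thus $\chi(\zeta)=\int\hat\chi(\eta)e^{i\operatorname{Re}(\bar\eta\zeta)}\,d\eta$ with $\hat\chi$ integrable. Using the unitaries $U_\eta=\sum_ze^{i\operatorname{Re}(\bar\eta z)/\ell}P_z$, we obtain

$$H_m=\frac1\ell\sum_{z,w}\chi\Big(\frac{w-z}{\ell}\Big)G_{zw}=\frac1\ell\int\hat\chi(\eta)\,U_\eta^*GU_\eta\,d\eta.$$

So we may take $C_1=1242\int|\hat\chi|$. ∎

**Proof of theorem 1.** We may assume $K=K(X)\ne0$. Put $\varepsilon=\|K\|_1$, choose $h^2=\varepsilon/n$, and write $x=\|E_1\|_2$.

Consider first the last term of (4). Use the first bound of (6) for $m\le10$, and the second bound with the Cauchy–Schwarz inequality for $m>10$. This gives

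$$\|H\|_2\le10C_1\sqrt n+\frac{4x}{2^{10}\sqrt3\,h}.$$

Since $\|E_0\|\le69h$, it follows that

$$2\|E_0\|\|H\|_2\,x\le1380C_1\sqrt\varepsilon\,x+\tfrac12x^2. \tag{7}$$

To estimate $\operatorname{tr}H_mK$, split the Hermitian matrix $K$ spectrally, according as its eigenvalues exceed $\ell_m^2$ in modulus or not. Then

$$|\operatorname{tr}H_mK|\le C_1\sum_{s_j>\ell_m^2}s_j+\|H_m\|_2\Big(\sum_{s_j\le\ell_m^2}s_j^2\Big)^{1/2}.$$

We have $s_j\le\varepsilon/j=h^2n/j$. Hence $s_j>\ell_m^2$ for at most $\log(n/j)$ values of $m\ge1$. For the remaining values,

$$\sum_{m:\ \ell_m^2\ge s_j}\frac{s_j^2}{\ell_m^2}\le\frac43s_j.$$

Summing over $m$, and using the Cauchy–Schwarz inequality with (6), we get

$$\operatorname{tr}HK\le C_1\sum_js_j\log(n/j)+5\sqrt\varepsilon\,x. \tag{8}$$

By (4), (7) and (8),

$$\tfrac12x^2\le C_1\sum_js_j\log(n/j)+(5+1380C_1)\sqrt\varepsilon\,x.$$

Therefore $x^2$ is at most an absolute constant times $\sum_js_j\log(n/j)+\varepsilon=\sum_j\lambda_js_j$. Finally,

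$$d(X)^2\le\|E_0\|_2^2+x^2\le69^2\varepsilon+x^2.\qquad∎$$

## 3. Estimates of c for Various Norms

Let $F$ be a unitarily invariant norm on the $n\times n$ matrices. We also write $F$ for the corresponding symmetric norm on $\mathbb R^n$, and $F^*$ for the dual of that norm. Let $c_n(F)$ be the least constant $c$ such that

$$d(X)^2\le c\,F(K(X))\qquad\text{for all }X.$$

The square on the left is forced by homogeneity. Below, $\asymp$ denotes equality up to positive factors that depend on neither $n$ nor $F$.

**Theorem 2.** *For every $n\ge2$ and every unitarily invariant norm $F$,*

$$c_n(F)\asymp F^*(\lambda_1,\dots,\lambda_n). \tag{9}$$

The upper bound is immediate from theorem 1. The lower bound is proved in section 4. We record three cases.

*Case I. The Hilbert–Schmidt norm.* Here $c_n\asymp\sqrt n$. In terms of the normalized norm $n^{-1/2}\|\cdot\|_2$, a residual $\delta$ implies a distance $O(\sqrt\delta)$, whatever the order and the norm of $X$.

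*Case II. The Schatten $p$-norm, $1<p\le\infty$.* With $1/p+1/q=1$,

$$c_n\asymp n^{1/q}\min\{q,\log(en)\}.$$

*Case III. The trace norm.* Here $c_n\asymp\log n$.

To obtain cases I and II from (9), note that $\lambda_j\le\log(en)$ and

$$\sum_j\lambda_j^q\le n\int_0^1\log^q(e/t)\,dt\le en\,q^q.$$

Conversely, if $q\le\log n$, at least $ne^{-q}/2$ of the $\lambda_j$ exceed $q$. If $q>\log n$, then $n^{1/q}<e$ and the single term $\lambda_1$ suffices.

For lower bounds we use a dual system. Write $X=A_1+iA_2$ with $A_1,A_2$ Hermitian. Call a Hermitian matrix $Y$ a *certificate* for $X$ if

$$Y\le(A_1-b_1)^2+(A_2-b_2)^2\qquad\text{for all }(b_1,b_2)\in\mathbb R^2. \tag{10}$$

The zero matrix is always a certificate. If $Y$ is a certificate for $X$ and $t>0$, then $t^2Y$ is one for $tX$. A direct sum of certificates is a certificate for the direct sum.

The following is the weak duality argument of quantum decision theory.⁷

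**Lemma 4.** *Let $Y$ be a certificate for $X$. Let $N$ be a bounded normal operator on a Hilbert space $\mathcal H$, and let $J:\mathbb C^n\to\mathcal H$ be an isometry. Then*

$$\|NJ-JX\|_2^2+\|N^*J-JX^*\|_2^2\ge2\operatorname{tr}Y.$$

*In particular, $d(X)^2\ge\operatorname{tr}Y$.*

*Proof.* Let $\Pi$ be the spectral measure of $N$. Then $\Phi=J^*\Pi J$ is a positive matrix-valued measure of total mass $I$. Expanding the squares and using $\operatorname{tr}X^*X=\operatorname{tr}XX^*$, we find that the left side equals

$$\int\operatorname{tr}\Big(\big[(X-z)(X-z)^*+(X-z)^*(X-z)\big]\,\Phi(dz)\Big).$$

For $z=b_1+ib_2$, the bracket is twice the right side of (10). The integral is therefore at least $2\operatorname{tr}Y$. The last assertion is the case $J=I$. ∎

## 4. Case III

The lower bound for every norm will follow from the one for the trace norm. The example consists of compressed covariant derivatives for a magnetic vortex of half-integer flux. Its certificate comes from the magnetic Hardy inequality of Laptev and Weidl,⁸ whose short proof we include.

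**Lemma 5.** *There is an absolute constant $c_1>0$ such that, for each $n\ge2$, some $n\times n$ matrix $X$ has a certificate $Y$ with*

$$\|K(X)\|_1\le1,\qquad \operatorname{tr}Y\ge c_1\log(en).$$

*Proof.* Suppose first that $n=M^2$ with $M$ large. We work in $L^2$ of the torus $[-\pi,\pi]^2$, with variable $k$ and measure $dk/4\pi^2$. Let $P$ be the projection onto the span of the functions $e^{ip\cdot k}$ with $p\in B=\{1,\dots,M\}^2$. For any bounded function $v$, regarded as a multiplication operator,

$$\operatorname{tr}PvP=\frac n{4\pi^2}\int v\,dk. \tag{11}$$

Put $r_0=M^{-1/2}$, and define

$$g(r)=\begin{cases}r^2/r_0^2,&0\le r\le r_0,\\ 1,&r_0\le r\le1,\\ 2-r,&1\le r\le2,\\ 0,&r\ge2,\end{cases}\qquad a(k)=\frac{g(|k|)}{2|k|^2}\,(-k_2,k_1).$$

The field $a=(a_1,a_2)$ is real and Lipschitz on the torus. For $j=1,2$ let

$$T_j=-i\partial_j-a_j,\qquad A_j=PT_jP,\qquad R_j=(I-P)a_jP,$$

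and put $X=A_1+iA_2$, acting on the range of $P$. Since $\partial_j$ commutes with $P$, for $f$ in that range we have the orthogonal decomposition

$$T_jf=A_jf-R_jf. \tag{12}$$

*The boundary terms.* Let $\tau=\|R_1\|_2^2+\|R_2\|_2^2$. For $\nu\in\mathbb Z^2$, at most $M(|\nu_1|+|\nu_2|)$ points $p\in B$ have $p+\nu\notin B$. Hence

$$\tau\le\sqrt2\,M\sum_\nu|\nu|\,|\hat a(\nu)|^2\le\sqrt2\,M\,\|a\|_{L^2}\|\nabla a\|_{L^2}.$$

With $\rho=\max\{|k|,r_0\}$ we have $|a|=O(\rho^{-1})$ and, almost everywhere, $|\nabla a|=O(\rho^{-2})$. Thus $\|a\|_{L^2}^2=O(\log M)$ and $\|\nabla a\|_{L^2}^2=O(M)$. It follows that

$$\tau=O\big(M^{3/2}\sqrt{\log M}\big)=o(n). \tag{13}$$

*The residual.* We have $[T_1,T_2]=i\beta$, where

$$\beta=\partial_1a_2-\partial_2a_1=\frac{g'(|k|)}{2|k|},\qquad \int|\beta|\,dk=\pi\int_0^\infty|g'(r)|\,dr=2\pi.$$

By (12),

$$[A_1,A_2]=iP\beta P-R_1^*R_2+R_2^*R_1.$$

Splitting $\beta$ into its positive and negative parts and using (11) gives $\|P\beta P\|_1\le n/(2\pi)$. Therefore

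$$\|K(X)\|_1=2\|[A_1,A_2]\|_1\le\frac n\pi+2\tau. \tag{14}$$

*The certificate.* Fix $b\in\mathbb R^2$ and $f$ in the range of $P$. On a circle $|k|=r$ with $r_0\le r\le1$, put $u=e^{-ib\cdot k}f$. This is a periodic function of the polar angle $\theta$. The tangential component of $(-i\nabla-a-b)f$ on the circle has modulus

$$r^{-1}\big|(-i\partial_\theta-\tfrac12)u\big|.$$

Every integer is at distance at least $1/2$ from $1/2$. Expanding $u$ in a Fourier series therefore gives

$$\int\big|(-i\partial_\theta-\tfrac12)u\big|^2d\theta\ge\tfrac14\int|u|^2\,d\theta.$$

Let $v(k)=1/(4|k|^2)$ for $r_0\le|k|\le1$, and $v=0$ elsewhere. Integrating over $r$, we obtain

$$\sum_j\|(T_j-b_j)f\|_{L^2}^2\ge\int v|f|^2\,\frac{dk}{4\pi^2}.$$

By (12), the left side equals $\sum_j\big(\|(A_j-b_j)f\|_{L^2}^2+\|R_jf\|_{L^2}^2\big)$. So

$$Y=PvP-R_1^*R_1-R_2^*R_2$$

is a certificate for $X$. By (11),

$$\operatorname{tr}Y=\frac n{8\pi}\log\frac1{r_0}-\tau=\frac{n\log n}{32\pi}-\tau. \tag{15}$$

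After rescaling $X$ and $Y$, relations (13)–(15) prove the lemma for large squares $n$. For other large $n$, take $M=\lfloor\sqrt n\rfloor$ and add a zero block.

For the finitely many remaining $n\ge2$, use the matrix $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, rescaled and padded with zeros. For this matrix the right side of (10) has least eigenvalue $\frac12+|b|^2-|b|\ge\frac14$, so $I/4$ is a certificate. ∎

**Proof of theorem 2.** Only the lower bound remains. Since $\lambda=(\lambda_j)$ is positive and decreasing, there is a vector $\sigma$ with

$$\sigma_1\ge\dots\ge\sigma_n\ge0,\qquad F(\sigma)=1,\qquad \sum_j\sigma_j\lambda_j=F^*(\lambda).$$

Suppose $n\ge16$. For $j\le n/16$ put $n_j=\lfloor\frac12\sqrt{n/j}\rfloor$. Then

$$n_j\ge2,\qquad \sum_jn_j\le n,\qquad \log(en_j)\ge\lambda_j/4.$$

Let $X_j$ be the matrix of order $n_j$ given by lemma 5. Let $X$ be the direct sum of the matrices $\sqrt{\sigma_j}\,X_j$, padded with zeros to order $n$.

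Any $r$ singular values of $K(X)$ come from at most $r$ blocks, so their sum is at most $\sigma_1+\dots+\sigma_r$. Ky Fan's dominance theorem says that such inequalities between partial sums imply the corresponding inequality for every unitarily invariant norm. Thus $F(K(X))\le1$.

On the other hand, by lemma 4 and because $\sigma_j\lambda_j$ is nonincreasing,

$$d(X)^2\ge\frac{c_1}4\sum_{j\le n/16}\sigma_j\lambda_j\ge\frac{c_1}{128}F^*(\lambda).$$

For $2\le n<16$, use a single block of order $n$, multiplied by $\sqrt{\sigma_1}$. Again $F(K(X))\le1$, and $d(X)^2\ge c_1\sigma_1\lambda_1\ge c_1F^*(\lambda)/15$. ∎

## 5. The Case of Operators on Hilbert Space

A bounded operator $T$ is called *almost normal* if $K(T)$ is of trace class. Voiculescu⁹ conjectured that for each such $T$ there is an almost normal $S$ for which $T\oplus S$ differs from a normal operator by a Hilbert–Schmidt operator. The conjecture is known to hold for weighted shifts.¹⁰ I know of no earlier counterexample.

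Lemma 4 allows the normal operator to act on a larger space. Consequently no direct summand can remove the logarithm of case III.

**Theorem 3.** *There is an almost normal operator $T$ on a separable Hilbert space, belonging to the Schatten $p$-class for every $p>2$, such that $T\oplus S-N$ is not Hilbert–Schmidt for any bounded operator $S$ and any bounded normal operator $N$.*

*Proof.* For each $m\ge1$, lemma 5 gives a matrix $X_m$ and a certificate $Y_m$ with $\|K(X_m)\|_1\le1$ and $\operatorname{tr}Y_m\ge2^m$. Choose an integer $k_m$ so large that the number $t_m>0$ defined by $k_mt_m^2=2^{-m}$ satisfies

$$t_m\|X_m\|\le(1+\|X_m\|_2^2)^{-m}.$$

Let $T$ be the direct sum, over all $m$, of $k_m$ copies of $t_mX_m$. Then $\|K(T)\|_1\le\sum_m2^{-m}=1$. For $p>2$,

$$\|T\|_p^p\le\sum_m2^{-m}\|X_m\|_2^2\,(t_m\|X_m\|)^{p-2}<\infty,$$

because the terms with $m(p-2)\ge1$ are at most $2^{-m}$.

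Put $\Delta=N-T\oplus S$. If $J$ is the inclusion of one copy of the $m$th block, then

$$\Delta J=NJ-Jt_mX_m,\qquad \Delta^*J=N^*J-Jt_mX_m^*.$$

The ranges of these inclusions are mutually orthogonal. Summing lemma 4 over all the blocks gives

$$2\|\Delta\|_2^2\ge2\sum_mk_mt_m^2\operatorname{tr}Y_m=\infty.\qquad∎$$

Voiculescu also conjectured a Hilbert–Schmidt analogue of the Brown–Douglas–Fillmore theorem.⁹ It asserts that two almost normal operators with the same Helton–Howe measure become unitarily equivalent modulo Hilbert–Schmidt operators once a suitable normal summand is added to both. That measure is determined by the traces of commutators of polynomials in the operator and its adjoint.

For the operator $T$ above, all these traces vanish, since $T$ is a direct sum of finite matrices. So $T$ has the same measure as the zero operator, and theorem 3 disproves this conjecture as well.

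---

¹ A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

² P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, Numer. Math. **4** (1962), 24–40.

³ I. Kachkovskiy and Yu. Safarov, Distance to normal elements in C\*-algebras of real rank zero, J. Amer. Math. Soc. **29** (2016), 61–80; H. Lin, Almost commuting selfadjoint matrices and applications, Fields Inst. Commun. **13** (1997), 193–233.

⁴ L. Glebsky, Almost commuting matrices with respect to normalized Hilbert–Schmidt norm, arXiv:1002.3082; N. Filonov and I. Kachkovskiy, A Hilbert–Schmidt analog of Huaxin Lin's theorem, arXiv:1008.4002.

⁵ T. C. Kwok, L. C. Lau, Y. T. Lee and A. Ramachandran, The Paulsen problem, continuous operator scaling, and smoothed analysis, STOC 2018. For the general setting see P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson, Towards a theory of non-commutative optimization, arXiv:1910.12375.

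⁶ R. Gabriel, Matrizen mit maximaler Diagonale bei unitärer Similarität, J. Reine Angew. Math. **307/308** (1979), 31–52; A. Ruhe, Closest normal matrix finally found!, BIT **27** (1987), 585–598. Ruhe also studies the second-order conditions.

⁷ A. S. Holevo, Statistical decision theory for quantum systems, J. Multivariate Anal. **3** (1973), 337–394; H. P. Yuen, R. S. Kennedy and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inform. Theory **21** (1975), 125–134.

⁸ A. Laptev and T. Weidl, Hardy inequalities for magnetic Dirichlet forms, Oper. Theory Adv. Appl. **108** (1999), 299–305. A related divergence, caused by a nonzero Chern number, occurs for Wannier bases; see D. Monaco, G. Panati, A. Pisante and S. Teufel, Comm. Math. Phys. **359** (2018), 61–100.

⁹ D. Voiculescu, Remarks on Hilbert–Schmidt perturbations of almost normal operators, in *Topics in Modern Operator Theory*, Birkhäuser, 1981, 311–318, Conjectures 3 and 4. They are restated in his Almost normal operators mod Hilbert–Schmidt and the K-theory of the algebras $E\Lambda(\Omega)$, J. Noncommut. Geom. **8** (2014), 1123–1145.

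¹⁰ C. Pasnicu, Weighted shifts as direct summands mod $\mathcal C_2$ of normal operators, in *Dilation Theory, Toeplitz Operators, and Other Topics*, Birkhäuser, 1983.
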